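# A Sharp Hellinger Oracle Inequality For Warped Density Estimation

Claude

*Autonomous unpublished manuscript*

*Abstract:* Dasgupta, Pati and Srivastava estimate a probability density function (*pdf*) by warping an initial estimate, with the warping chosen by maximum likelihood on a finite-dimensional part of the Hilbert sphere. For positive Hölder densities they obtain the Hellinger rate $n^{-\beta/(2\beta+1)}\sqrt{\log n}$. We prove that, for every true density and every basis of $J$ functions, the squared Hellinger error on the positive part of the sphere is at most a constant times the sum of $J/n$ and the best squared Hellinger approximation error. The bound has exponential tails, permits an initial estimate computed from the same data, and withstands adversarial corruption. For a uniform initial estimate, the best constant in front of the approximation error is exactly $1+2/\sqrt3$. We deduce adaptive minimax rates for densities that may vanish, and rates for conditional density estimation.

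*Key words and phrases:* conditional density; Hilbert sphere; oracle inequality; robustness; sieve estimation; warped density

## 1. Introduction

The maximum likelihood estimator (MLE) on a sieve is usually assessed in the Hellinger distance $h(f,g)=\|\sqrt f-\sqrt g\|$, where $\|\cdot\|$ is the $\mathbb L^2$ norm. Its approximation error, however, is measured by a stronger discrepancy, such as the Kullback–Leibler (KL) or $\chi^2$ divergence. This discrepancy can be infinite when the Hellinger approximation error is tiny. For general sieves the mismatch is unavoidable (Birgé, 2006).

Dasgupta, Pati and Srivastava (2017) build a sieve by warping an initial *pdf* $f_p$ into $(f_p\circ\gamma)\dot\gamma$ and expanding $\sqrt{\dot\gamma}$ in a basis. Their Theorem 1 gives the rate $n^{-\beta/(2\beta+1)}\sqrt{\log n}$. It treats $f_p$ as fixed, and it needs a strictly positive truth, a known smoothness $\beta$ and uniform approximation by the sieve. We show that the geometry of this sieve removes the mismatch above, together with these restrictions and the logarithm.

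### 1.1 Earlier Bounds for Sieve Estimators

The general theory of Wong and Shen (1995) rests on bracketing entropy; see Kaji (2026) for a recent weakening of the likelihood-ratio conditions in such theorems. Birgé and Massart (1998) and Barron, Birgé and Massart (1999) study linear models for $\sqrt f$. They avoid logarithms for suitable bases, but their bounds involve a KL approximation error and an $\mathbb L^\infty$ index of the model. Wang and Marzouk (2022) obtain exact minimax rates for transport-based MLEs in any dimension, for densities bounded away from zero, known and sufficiently high smoothness, and a fixed reference density. Norets and Petterson (2026) obtain adaptive Bayesian rates for squared polynomial series, with a logarithmic loss when zeros are allowed.

Hellinger approximation errors are known for estimators built from robust tests (Birgé, 2006; Baraud, Birgé and Sart, 2017). For a fixed $f_p$, testing over a net can reach the order of the bound proved here. For the MLE, such inequalities are known for histograms (Birgé and Rozenholc, 2006) and for convex sets of densities (Baraud and Birgé, 2018). The latter bound has a logarithmic factor for finite mixtures, and Compton et al. (2026) showed by a local entropy estimate that the minimax rate does not. A warped sieve is in general not convex, even when $f_p$ is uniform.

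### 1.2 A Basis-Free Analysis

This paper makes four contributions.

1. **Hellinger Oracle Inequality**: The warped MLE itself matches the best Hellinger approximation up to a constant factor and a term of order $J/n$. Nothing is assumed about the truth or the basis, the initial estimate may use the same sample, and the sample may be corrupted (Theorem 1).
2. **Exact Constant**: For a uniform initial estimate the optimal factor is $1+2/\sqrt3$, with remainder at most $5(J+1)/n$ (Theorem 2).
3. **Role of Positivity**: If the square-root slope may change sign, the oracle inequality fails, although the rate is still free of logarithms (Theorem 3).
4. **Adaptation and Conditional Densities**: We select $J$ from the data (Corollary 2) and give a risk bound for the weighted-likelihood conditional estimator, for which Dasgupta et al. give no rate (Theorem 4).

Section 2 describes the estimator and Section 3 states the bounds. Section 4 treats conditional densities. All proofs are in Section 5 (Supplementary Materials).

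## 2. Framework

Let $Y_1,\dots,Y_n$ be independent draws from an arbitrary *pdf* $p_0$ on $[0,1]$, with law $P$, distribution function $F_0$ and empirical measure $P_n$. For a unit vector $q\in\mathbb L^2[0,1]$, put
$$\gamma_q(y)=\int_0^yq^2,\qquad f_q=(f_p\circ\gamma_q)\,q^2 .$$
When $q\ge0$, it is the square-root slope function (SRSF) of $\gamma_q$.

### 2.1 Finite-Dimensional Sets of Warping Functions

Let $b_0=\mathbf 1,b_1,\dots,b_J$ be any orthonormal real Borel functions. Write $V$ for their span and $D=J+1$. A nonempty set $\mathcal Q$ of unit vectors of $V$ defines the sieve $\mathscr F_n=\{f_q:q\in\mathcal Q\}$. For a constant $\zeta\ge0$, a *$\zeta$-MLE* is a measurable $\hat f=f_{\hat q}\in\mathscr F_n$ whose average log-likelihood is within $\zeta$ of the supremum over $\mathscr F_n$.

We call the sieve *positive* if $\mathcal Q$ consists of the unit vectors of a convex cone $\mathcal C\subset V$ of nonnegative functions, with $\mathbf 1\in\mathcal C$. Examples are the nonnegative elements of $V$, the strictly positive ones, and the intersection of either set with $\{\langle q,\mathbf 1\rangle>\|q\|\cos(\pi/4)\}$.

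Dasgupta et al. parametrize diffeomorphisms by the spherical cap of radius $\pi/4$ about $\mathbf 1$. This cap can also contain functions that change sign. Theorem 1 covers their estimator with the constraint $q>0$ enforced, and Theorem 3 covers it without that constraint.

### 2.2 The Initial Estimate

Throughout, $\phi=\log f_p$ is Lipschitz with a nonrandom constant $\Lambda\ge1$, and one of the following holds.

- **(A)** $f_p$ is nonrandom.
- **(B)** $f_p$ depends on the data in any way, and $\phi'$ has a version whose supremum norm and total variation are at most $\Lambda$.

Case (A) is the setting of Dasgupta et al. Case (B) includes a truncated normal density whose fitted mean and log-variance are kept in a compact set. The letter $C$ denotes constants that depend only on $\Lambda$ and may change from line to line. Subscripts show any further dependence.

Let $F_p$ be the distribution function of $f_p$, and define
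$$\gamma_0=F_p^{-1}\circ F_0,\qquad M=(f_p\circ F_p^{-1})^{-1/2},\qquad q_0=M(F_0)\sqrt{p_0}.$$
Then $\dot\gamma_0=q_0^2$ and $f_{q_0}=p_0$. Put
$$\varepsilon_q=\||q|-q_0\|,\qquad \phi_q=\phi\circ\gamma_q-\phi\circ\gamma_0 .$$

**Proposition 1.** *For every unit vector $q$, $\;C^{-1}\varepsilon_q\le h(f_q,p_0)\le C\varepsilon_q$ and $\|\phi_q\|_\infty\le\Lambda\min(1,2\varepsilon_q)$.*

## 3. Finite-Sample Analysis and Convergence Rate Bounds

The following lemma takes the place of a bracketing entropy bound.

**Lemma 1.** *Let $\mathcal A$ be either*

1. *a linear subspace of $\mathbb L^2(P)$ of dimension at most $k$, where $k\ge1$, with $|a|_{\mathcal A}^2=Pa^2$; or*
2. *the absolutely continuous functions vanishing at $0$, with $|a|_{\mathcal A}=\|\dot a\|_1$ and $k=4$.*

*Let $\chi(y,z)$ be measurable and $L$-Lipschitz in $z$, with $|\chi|\le L$ and $\chi(y,0)=0$. For $\eta\in(0,1]$ and $\xi\ge0$, with probability at least $1-e^{-\xi}$,*
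$$\big|(P_n-P)\{\chi(\cdot,a)1_{[0,r]}\}\big|\le\eta|a|_{\mathcal A}^2+C_{L,\eta}\frac{k+\xi}{n}\qquad\text{for all }a\in\mathcal A,\ r\in[0,1].$$

Uniformity in $r$ is what allows a data-dependent $f_p$. Write $\tau(z)=\min(z^2,1)$.

**Corollary 1.** *Let $\psi(0)=0$, with $\psi'$ Lipschitz and compactly supported. Let $\eta\in(0,1]$ and $\rho^2=(D+\xi)/n$. With probability at least $1-e^{-\xi}$, for all unit $q\in V$ and all $v\in V$,*
$$P_n\tau(q/q_0-1)\le C(\|q-q_0\|^2+\rho^2),\tag{3.1}$$
$$|(P_n-P)\phi_q|\le\eta\varepsilon_q^2+C_\eta\rho^2,\tag{3.2}$$
$$|(P_n-P)\psi(v/q_0)|\le\eta\|v\|^2+C_{\eta,\psi}\rho^2.\tag{3.3}$$
*In case (B), a single event serves for all admissible $f_p$.*

The sample is *$\kappa$-corrupted* if at most $\kappa n$ observations have been replaced by arbitrary points of $[0,1]$. The replacements and their indices may depend on the whole sample. Put $h(p_0,\mathscr F_n)=\inf_{f\in\mathscr F_n}h(p_0,f)$.

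**Theorem 1.** *Let $\hat f$ be a $\zeta$-MLE on a positive sieve, computed from a $\kappa$-corrupted sample. Under (A) or (B), for every $p_0$, every basis and every $\xi\ge0$, with probability at least $1-e^{-\xi}$,*
$$h^2(\hat f,p_0)\le C\Big\{h^2(p_0,\mathscr F_n)+\frac{D+\xi}{n}+\kappa+\zeta\Big\}.\tag{3.4}$$

In the setting of Dasgupta et al., $\kappa=\zeta=0$, $J\asymp n^{1/(2\beta+1)}$, and
$$h^2(p_0,\mathscr F_n)\le\delta_n(1):=\inf_{f\in\mathscr F_n}\int\frac{(p_0-f)^2}{f}=O(n^{-2\beta/(2\beta+1)}).$$
Hence there are $c,M_0>0$ such that
$$\Pr\{h(\hat f,p_0)>\epsilon\}\le e^{-cn\epsilon^2}\qquad\text{for all }\epsilon\ge M_0n^{-\beta/(2\beta+1)}.\tag{3.5}$$
Their theorem is, up to constants, the case $\epsilon\asymp n^{-\beta/(2\beta+1)}\sqrt{\log n}$.

### 3.1 The Exact Approximation Constant

**Theorem 2.** *Let $f_p\equiv1$, and let $\hat f$ be the MLE on a positive sieve with closed cone, computed from an uncorrupted sample. For every $p_0$, every basis and every $n\ge1$,*
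$$E\,h^2(\hat f,p_0)\le\Big(1+\frac2{\sqrt3}\Big)h^2(p_0,\mathscr F_n)+\frac{5D}{n}.\tag{3.6}$$
*No smaller leading constant is valid, even for $J=1$ and any remainder that tends to zero as $n\to\infty$. Moreover, with $K=\sum_{j=0}^Jb_j^2$, the pdf $\tilde f=(n\hat f+2K)/(n+2D)$ satisfies*
$$E\,\mathrm{KL}(p_0,\tilde f)\le\inf_{f\in\mathscr F_n}\mathrm{KL}(p_0,f)+\log\frac{n+2D}{n+1}.\tag{3.7}$$

Here $\hat f$ solves a concave maximization problem. The proofs of (3.6) and (3.7) work on any probability space. They therefore also cover models $f_pq^2$ with $q\in\mathbb L^2(f_p)$, for a fixed $f_p$ in any dimension.

### 3.2 Sieves That Allow Sign Changes

The *pdf* $f_q$ determines only $|q|$, so without positivity we must count the sign patterns compatible with $p_0$. The next lemma is a stable form of the fact that a $D$-dimensional subspace contains at most $2^D$ sign vectors (Odlyzko, 1988).

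**Lemma 2.** *For every $\epsilon>0$ there is a set $\Sigma$ of at most $e^{CD}$ Borel functions $\sigma:[0,1]\to\{-1,1\}$ such that each $q\in V$ with $\||q|-q_0\|\le\epsilon$ satisfies $\|\sigma q-q_0\|\le9\epsilon$ for some $\sigma\in\Sigma$.*

**Theorem 3.** *Assume (A) and an uncorrupted sample, and let $\mathcal Q$ be arbitrary. A $\zeta$-MLE satisfies*
$$h^2(\hat f,p_0)\le C\{\delta_n(1)+(D+\xi)/n+\zeta\}$$
*with probability at least $1-e^{-\xi}$. On the whole unit sphere of $V$, or on the closed cap of radius $\pi/4$, one cannot in general replace $\delta_n(1)$ by $h^2(p_0,\mathscr F_n)$, whatever the constant $C$.*

Thus (3.5) also holds on the unconstrained cap.

### 3.3 Choice of the Number of Basis Elements

Take nested positive sieves $\mathscr F_{n,J}$, $1\le J\le n$, with a common $f_p$ and with $(1/n)$-MLEs $\hat f_J$. Following the comparison principle of Goldenshluger and Lepski (2011), let $\hat J$ minimize
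$$\mathrm{crit}(J)=\max_{J\le J'\le n}\{h^2(\hat f_J,\hat f_{J'})-AJ'/n\}+2AJ/n,$$
where $A$ is a sufficiently large constant depending only on $\Lambda$. This differs from the AIC rule of Dasgupta et al., which we do not analyze.

**Corollary 2.** *Under (A) or (B), for a $\kappa$-corrupted sample, with probability at least $1-e^{-\xi}$,*
$$h^2(\hat f_{\hat J},p_0)\le C\Big[\min_{J\le n}\{h^2(p_0,\mathscr F_{n,J})+J/n\}+\kappa+\xi/n\Big].$$
*Suppose the $J$th cone consists of the strictly positive polynomials of degree at most $J$. If $\sqrt{p_0}$ and $\phi$ have Hölder norms of order $\beta>0$ at most $R$, then*
$$E\,h^2(\hat f_{\hat J},p_0)\le C_{\beta,R}\,(n^{-2\beta/(2\beta+1)}+\kappa).$$

The estimator uses none of $\beta$, $R$ and $\kappa$, and $p_0$ may vanish. For $\kappa=0$ this is the classical minimax rate, which cannot be improved even for densities bounded away from zero (Yang and Barron, 1999).

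## 4. Extension to Conditional Density Estimation

Let $(X_i,Y_i)\in\mathbb R^d\times[0,1]$ be independent and identically distributed, and let $p_x$ be the *pdf* of $Y$ given $X=x$. Fix a location $x_0$ and weights $W_i\ge0$ that sum to one and depend only on the predictors. Let $\hat f_{x_0}$ maximize $\sum_iW_i\log f(Y_i)$ over a positive sieve, up to an error of $1/n$.

**Theorem 4.** *Under (A) or (B), conditionally on the predictors, with probability at least $1-e^{-\xi}$,*
$$h^2(\hat f_{x_0},p_{x_0})\le C\Big\{h^2(p_{x_0},\mathscr F_n)+\sum_iW_ih^2(p_{X_i},p_{x_0})+(D+\xi)\max_iW_i\Big\}.$$

For example, let $p_{x_0}$, $f_p$ and the cone be as in the second part of Corollary 2. Suppose that $h(p_x,p_{x_0})\le R|x-x_0|^\alpha$, and that $\Pr(|X-x_0|\le r)\ge c_0r^d$ for $r\le1$. Put
$$\epsilon_n=n^{-1/(2+1/\beta+d/\alpha)},\qquad r=\epsilon_n^{1/\alpha},\qquad J=\lceil\epsilon_n^{-1/\beta}\rceil.$$
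Give equal weights to the $N$ predictors within distance $r$ of $x_0$, and return $f_p$ if $N=0$. Since $E(1+N)^{-1}\le(c_0nr^d)^{-1}$, Theorem 4 and (5.10) below give $E\,h^2(\hat f_{x_0},p_{x_0})=O(\epsilon_n^2)$. The support of $p_x$ may move with $x$.

## SUPPLEMENTARY MATERIALS

## 5. Theoretical Results

Write $s=\sqrt{p_0}$. Quotients by $s$ or $q_0$ are used only on $\{p_0>0\}$.

Sections 5.2 and 5.3 are written in the generality needed for Theorem 4. There the $Y_i$ are independent with densities $p_i$, and the weights $W_i\in(0,1/N]$ are nonrandom with sum one. We set $P_n=\sum W_i\delta_{Y_i}$ and $p_0=\sum W_ip_i$. The number $N$ replaces $n$ in the bounds, and $\kappa$ bounds the total corrupted weight. The ordinary case is $W_i=1/n$, $N=n$.

Symmetrization, Lévy's inequality, the contraction principle and Sudakov's minoration are used as in Ledoux and Talagrand (1991). We also use Talagrand's inequality in the form of Massart (2000). Let $Z$ be the supremum of the absolute values of countably many sums of independent centered terms, with terms bounded by $b$ and each sum of variance at most $v$. Then, for a universal $C$,
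$$\Pr\{Z>2EZ+C(\sqrt{v\xi}+b\xi)\}\le e^{-\xi}.\tag{5.1}$$

### 5.1 The *pdf* Space and the SRSF Space: Proof of Proposition 1

A continuous *pdf* on $[0,1]$ takes the value one, so $|\phi|\le\Lambda$. Hence $e^{\phi/2}$ and $M$ are $C$-Lipschitz with values in $[1/C,C]$. By Cauchy–Schwarz,
$$\|\gamma_q-\gamma_0\|_\infty\le\|q^2-q_0^2\|_1\le2\varepsilon_q.\tag{5.2}$$
This gives the bound on $\phi_q$. Since $\sqrt{f_q}=e^{\phi(\gamma_q)/2}|q|$, it also gives $h(f_q,p_0)\le C\varepsilon_q$.

Conversely, $f_q$ has distribution function $F_q=F_p\circ\gamma_q$, so $|q|=M(F_q)\sqrt{f_q}$. As $\|F_q-F_0\|_\infty\le2h(f_q,p_0)$, we get $\varepsilon_q\le Ch(f_q,p_0)$. $\Box$

### 5.2 Proof of Lemma 1 and Corollary 1

**Lemma 1.** Let $\sigma_i$ be independent random signs. In both cases $Pa^2\le|a|_{\mathcal A}^2$ and
$$E\sup_{|a|_{\mathcal A}\le1}\Big|\sum_iW_i\sigma_ia(Y_i)\Big|\le\sqrt{k/N}.$$
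In the first case, expand $a$ in an orthonormal basis $(e_l)$ and use Cauchy–Schwarz with $\sum_iW_i^2Ee_l(Y_i)^2\le1/N$. In the second, the sum equals $\int\dot a(r)\sum_iW_i\sigma_i1\{Y_i>r\}\,dr$, and we apply Lévy's inequality conditionally on the $Y_i$.

Let $Z(u)$ be the supremum of the left side of the lemma over $|a|_{\mathcal A}\le u$ and $r\in[0,1]$. By separability it is a countable supremum. Symmetrization, Lévy's inequality along the ordered sample, and contraction each cost a factor of two, so $EZ(u)\le8Lu\sqrt{k/N}$.

Apply (5.1) with $b=2L/N$ and $v=L^2u^2/N$, at $u=2^j\rho_0$ and level $\xi+j+1$, where $\rho_0^2=(k+\xi)/N$. With probability at least $1-e^{-\xi}$, for all $j\ge0$,
$$Z(2^j\rho_0)\le CL(j+2)2^j\rho_0^2\le(\eta4^{j-1}+C_{L,\eta})\rho_0^2.$$
Given $a$, take the least $j\ge0$ with $|a|_{\mathcal A}\le2^j\rho_0$. Then $4^{j-1}\rho_0^2\le|a|_{\mathcal A}^2+\rho_0^2$, which proves the lemma. $\Box$

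**Corollary 1.** The left sides are bounded, so assume $\rho\le1$. We apply Lemma 1 at most five times, each at level $\xi+2$. In case (B), none of the spaces or functions $\chi$ used depends on $f_p$.

First take the space of constants, $\chi(z)=\min(|z|,1)$ and $a=\rho$. This gives
$$\Delta:=\sup_r|(P_n-P)[0,r]|\le C\rho.$$
Put $\mu=M(F_0)$ and $\nu=1/\mu=e^{\phi(\gamma_0)/2}$, so that $q_0=\mu s$.

*Proof of (3.1).* Divide $[0,1]$ into $\lceil1/\rho\rceil$ intervals of equal $P$-probability, and let $\Pi$ be conditional expectation on this partition. The bound on $\Delta$ gives $P_n(I)\le CP(I)$ for each cell $I$. As $M$ is Lipschitz, $|\Pi\mu-\mu|\le C\rho$. With $u=q/s$,
$$q/q_0-1=\nu\{(u-\Pi u)+\Pi(u-\mu)+(\Pi\mu-\mu)\}.$$
The middle term is constant on cells, so
$$P_n\{\Pi(u-\mu)\}^2\le CP(u-\mu)^2\le C\|q-q_0\|^2.$$
The first term lies in a fixed space of dimension at most $D$, and
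$$P(u-\Pi u)^2\le P(u-\Pi\mu)^2\le2\|q-q_0\|^2+C\rho^2.$$
Apply Lemma 1 to that space with $\chi=\tau$, and combine the three terms using $\tau(z+z')\le2\tau(z)+2\tau(z')$.

*Proof of (3.2).* In case (A), extend $\phi$ continuously by constants outside $[0,1]$. Use the second space of Lemma 1, with $a=\gamma_q-\gamma_0$ and $\chi(y,z)=\phi(\gamma_0(y)+z)-\phi(\gamma_0(y))$, and then use (5.2).

In case (B), let $T(u)$ be the variation of $\phi'$ on $[0,u]$, extended by constants. By the chain rule, (5.2) and the substitution $u=\gamma_0(y)$,
$$\|\dot\phi_q\|_1\le\Lambda\|q^2-q_0^2\|_1+\int_0^1\{T(u+2\varepsilon_q)-T(u-2\varepsilon_q)\}\,du\le6\Lambda\varepsilon_q.$$
Integration by parts gives $|(P_n-P)\phi_q|\le\Delta\|\dot\phi_q\|_1\le C\rho\varepsilon_q$, which suffices.

*Proof of (3.3).* Let $u=v/s$ and $\chi(z)=z\psi'(z)$. Then
$$\psi\big(\nu(y)u(y)\big)=\psi\big(\nu(1)u(y)\big)-\int_0^11\{y\le r\}\,\chi\big(\nu(r)u(y)\big)\frac{\dot\nu(r)}{\nu(r)}\,dr.$$
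For each $r$, the function $\nu(r)u$ lies in the fixed space $V/s$, with squared $\mathbb L^2(P)$ norm at most $C\|v\|^2$. Both $\psi$ and $\chi$ are bounded and Lipschitz, and $\int|\dot\nu/\nu|\le\Lambda/2$. Lemma 1, applied to $\psi$ and to $\chi$, gives (3.3). $\Box$

### 5.3 Proof of Theorem 1

Comparing an MLE with a convex combination is a classical device (van de Geer, 1993). Here we combine SRSFs and give the MLE only a small weight $t$. The log-likelihood ratio is then bounded above by about $2\log(1/t)$, while the competitor moves by only $t$ times the error.

*Step 1: a bounded substitute for the logarithm.* Let $t\in(0,1/e]$, $\ell=\log(1/t)$ and $\delta=e^{-1-\Lambda}$. Let $\omega$ equal one on $[\delta,1/t]$, vanish outside $[\delta/2,2/t]$, and interpolate linearly in between. Define
$$\psi(z)=\int_1^{1+z}\frac{\omega(u)}{u}\,du.$$
Then $\psi(0)=0$ and $\psi'(0)=1$. With $C$ independent of $t$, the derivative $\psi'$ is $C$-Lipschitz, $\psi\ge-C$, and $|z\psi'(z)|\le C\sqrt{\tau(z)}$. Also,
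$$\min(\log u,\ell)\le\psi(u-1)\le\log\max(u,\delta),\qquad u\ge0.\tag{5.3}$$

For a unit vector $q$, put $a_q=|q|/q_0-1$ and $R_q=\sqrt{f_q/p_0}=(1+a_q)e^{\phi_q/2}$. Then $Pa_q^2\le C\varepsilon_q^2$ and $2P(R_q-1)=-h^2(f_q,p_0)$. By (5.3) and Taylor's formula,
$$\psi(a_q)+\phi_q/2\le\log\max(R_q,1/e)\le R_q-1,$$
$$|R_q-1-a_q-\phi_q/2|\le C(|a_q\phi_q|+\phi_q^2).$$
Integrating and using Proposition 1,
$$P\{2\psi(a_q)+\phi_q\}\le-h^2(f_q,p_0),\qquad|P(2a_q+\phi_q)|\le C\varepsilon_q^2.\tag{5.4}$$

*Step 2: the competitor.* Work on the event of Corollary 1 for the uncorrupted sample, with this $\psi$ and $\eta=t$. Take any $q^*\in\mathcal Q$ and put
$$g=(1-t)q^*+t\hat q,\qquad\tilde q=g/\|g\|\in\mathcal Q.$$
Write $b$, $\hat\varepsilon$, $\tilde\varepsilon$ for $\varepsilon_{q^*}$, $\varepsilon_{\hat q}$, $\varepsilon_{\tilde q}$. Since $q^*\ge0$ and $0\le1-\|g\|\le\|g-q_0\|$,
$$\tilde q\ge t\hat q,\qquad\tilde\varepsilon\le2(b+t\hat\varepsilon).\tag{5.5}$$

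Let $\hat a=a_{\hat q}$, $\tilde a=a_{\tilde q}$ and $z=\hat a-\tilde a=(\hat q-\tilde q)/q_0$. Where $\hat q$ and $q_0$ are positive, $\hat q/\tilde q=1+z/(1+\tilde a)\le1/t$. If $|\tilde a|\le1/2$, then (5.3) gives
$$\log\frac{\hat q}{\tilde q}\le\psi(z)+\int_1^{1/(1+\tilde a)}z\psi'(\theta z)\,d\theta\le\psi(z)+C\sqrt{\tau(\tilde a)\tau(z)}.$$
Otherwise $\log(\hat q/\tilde q)\le\ell\le\psi(z)+C\ell\tau(\tilde a)$. In both cases,
$$\log\frac{f_{\hat q}}{f_{\tilde q}}\le G:=2\psi(z)+\phi_{\hat q}-\phi_{\tilde q}+C\sqrt{\tau(\tilde a)\tau(z)}+C\ell\tau(\tilde a).$$

Because $\mathbf 1\in\mathcal Q$, the function $\hat q$ is positive at every observed point. At corrupted points the log-likelihood ratio is at most $2\ell+\Lambda$, by (5.5). Since $G\ge-C$, the definition of a $\zeta$-MLE yields
$$-\zeta\le P_nG+C\ell\kappa.\tag{5.6}$$

*Step 3: conclusion.* The properties of $\psi'$ give $\psi(z)\le\psi(\hat a)-\tilde a+C(|\hat a\tilde a|+\tilde a^2)$. By (5.4),
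$$P\{2\psi(z)+\phi_{\hat q}-\phi_{\tilde q}\}\le-h^2(\hat f,p_0)+C(\hat\varepsilon\tilde\varepsilon+\tilde\varepsilon^2).$$
By (3.2) and (3.3), replacing $P$ by $P_n$ here costs at most $Ct(\hat\varepsilon^2+\tilde\varepsilon^2)+C_t\rho^2$. By (3.1),
$$P_n\tau(\tilde a)\le C(\tilde\varepsilon^2+\rho^2),\qquad P_n\tau(z)\le C(\hat\varepsilon^2+\tilde\varepsilon^2+\rho^2).$$
Inserting these bounds in (5.6) and using Cauchy–Schwarz,
$$h^2(\hat f,p_0)\le\zeta+C\{t\hat\varepsilon^2+\hat\varepsilon(\tilde\varepsilon+\rho)+\ell\tilde\varepsilon^2\}+C_t(\rho^2+\kappa).$$
By (5.5), $\ell t\le1$ and $2uv\le tu^2+v^2/t$, the right side is at most
$$\zeta+Ct\hat\varepsilon^2+C_t(b^2+\rho^2+\kappa).$$
Proposition 1 gives $\hat\varepsilon\le Ch(\hat f,p_0)$ and $b\le Ch(f_{q^*},p_0)$. Fix $t$, depending only on $\Lambda$, so that $Ct\hat\varepsilon^2\le h^2(\hat f,p_0)/2$. The event does not depend on $q^*$, so we may take the infimum over $q^*$. This proves (3.4). $\Box$

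### 5.4 Proof of Theorem 2

We track the effect of adding one observation, an idea used for KL risk by Mourtada and Gaïffas (2022).

*Step 1: stability.* Let $u$ be the unique maximizer over $\mathcal C$ of the strongly concave function $\sum_{i\le n}\log u(Y_i)-\|u\|^2/2$. Optimizing the scale shows that $u=\sqrt n\,\hat q$. Differentiating in a direction $q\in\mathcal C$ gives
$$\sum_{i\le n}q(Y_i)/u(Y_i)\le\langle q,u\rangle.\tag{5.7}$$

Let $u^+$ be the maximizer after a point $Y_{n+1}=y$ is added. Put $w(y)=u^+(y)>0$, $v=u^+-u$ and $r_i=v(Y_i)/u^+(Y_i)$. Add the first-order conditions at $u$ in direction $v$ and at $u^+$ in direction $-v$. The result is
$$\|v\|^2+\sum_{i\le n}\frac{r_i^2}{1-r_i}\le r_{n+1}\le1,\tag{5.8}$$
where $r_i<1$ for $i\le n$. In particular $v(y)\ge0$. Since $v(y)^2\le K(y)\|v\|^2$,
$$w\ge u,\qquad w(w-u)\le K,\qquad w^2\le u^2+2K.\tag{5.9}$$

Now let $Y_{n+1}\sim p_0$ be independent of the sample. By (5.8), $r_i^2\le1-r_i$ for $i\le n$, so $r_i\ge-2$. Using (5.8) again, $\sum_{i\le n+1}r_i^2\le4r_{n+1}$.

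Let $H$ be the orthogonal projection of $\mathbb R^{n+1}$ onto $\{(g(Y_i)/u^+(Y_i))_i:g\in V\}$. This subspace contains $(r_i)$, so $r_{n+1}^2\le H_{n+1,n+1}\sum r_i^2$. Therefore $\|v\|^2\le r_{n+1}\le4H_{n+1,n+1}$. As $\operatorname{tr}H\le D$, exchangeability gives $E\|v\|^2\le4D/(n+1)$.

Let $q\in\mathcal Q$ and $\bar w=w/\sqrt n$. Apply (5.7) to $u^+$ and take expectations. By exchangeability,
$$E\int\frac{s^2q}{\bar w}\le\frac{\sqrt n}{n+1}E\langle q,u+v\rangle\le E\langle q,\hat q\rangle+\frac{2\sqrt D}{n}.$$

*Step 2: a scalar inequality.* Put $\lambda=2/\sqrt3$ and $c=1+\lambda$. We claim that, for numbers $s,q\ge0$ and $0\le a\le w$ with $w>0$,
$$(s-a)^2\le c(s-q)^2+\lambda\{(s^2/w-a)q-s^2+a^2\}+2.04\,w(w-a).$$
By homogeneity take $w=1$. The claim becomes $F(a)\ge-2.04(1-a)$, where
$$F(a)=cq^2-q(2cs+\lambda a-\lambda s^2)+2sa+(\lambda-1)a^2.$$
At $a=0$ we have $F(0)\ge cq^2-c^2q/\lambda\ge-c^3/(4\lambda^2)>-1.88$. At $a=1$ and $s\ge4$, we have $2cs+\lambda-\lambda s^2\le8-7\lambda<0$, so $F(1)\ge0$. At $a=1$ and $s<4$, minimizing over real $q$ gives
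$$F(1)\ge\frac{s(s-1)^2(2+2\sqrt3-s)}{3c}\ge0.$$
Finally $F(a)=aF(1)+(1-a)F(0)-(\lambda-1)a(1-a)$ and $\lambda-1<0.16$. This proves the claim.

Apply the claim pointwise to $(s,q,\hat q,\bar w)$ and integrate. Using $\|s\|=\|\hat q\|=1$ and Step 1,
$$E\|s-\hat q\|^2\le c\|s-q\|^2+\frac{2\lambda\sqrt D+2.04D}{n}.$$
This implies (3.6).

*Step 3: sharpness.* Let $\theta=2-\sqrt3$. For small $\alpha>0$, split $[0,1]$ into intervals $B_0,B_1,B_2$ of lengths $\alpha$, $\alpha^2$ and $1-\alpha-\alpha^2$. Let $g$ take the values $\theta,0,1$ on them. Let $\mathcal C$ be the nonnegative part of $V=\operatorname{span}(\mathbf 1,g)$. Let $p_0$ be constant on each interval, with $P(B_0)=0$ and $P(B_1)=(1-\theta)\alpha+\alpha^2$.

Then $Pv=\int v$ for all $v\in V$, so $P_n\hat q-\langle\mathbf 1,\hat q\rangle\to0$ almost surely. By Jensen's inequality and (5.7),
$$1/P_n\hat q\le P_n(1/\hat q)\le\langle\mathbf 1,\hat q\rangle\le1.$$
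Thus $\hat q\to\mathbf 1$ and $E\,h^2(\hat f,p_0)\to h^2(\mathbf 1,p_0)$. As $\alpha\to0$,
$$h^2(\mathbf 1,p_0)\sim(2-\theta)\alpha,\qquad h^2(g^2/\|g\|^2,p_0)\sim(1-\theta+\theta^2)\alpha.$$
The ratio of these two quantities tends to $\sqrt3/(6-3\sqrt3)=1+2/\sqrt3$.

*Step 4: the KL bound.* Let $\hat f^+=(u^+)^2/(n+1)$, and take $f\in\mathscr F_n$ with $\mathrm{KL}(p_0,f)<\infty$. The variables $\log(f/\hat f^+)(Y_i)$, $i\le n+1$, are exchangeable and have a nonpositive sum. They are bounded above, by (5.7) for $u^+$. Hence each has nonpositive expectation. By (5.9),
$$\tilde f(Y_{n+1})\ge\frac{n+1}{n+2D}\,\hat f^+(Y_{n+1}).$$
So $E\log(f/\tilde f)(Y_{n+1})\le\log\{(n+2D)/(n+1)\}$, which gives (3.7). $\Box$

### 5.5 Proof of Lemma 2

Let $T$ be the set of functions $\sigma q_0$, with $\sigma$ a sign function, that lie within distance $\epsilon$ of $V$. If $\||q|-q_0\|\le\epsilon$, then $q$ is within $\epsilon$ of $\operatorname{sign}(q)q_0\in T$, where $\operatorname{sign}(0)=1$. It thus suffices to cover $T$ by $e^{CD}$ balls of radius $8\epsilon$ centered in $T$.

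Let $Z$ be a standard Gaussian vector of $V$, and let $Q$ be the law with density $q_0^2$. Let $Z^*$ be the decreasing rearrangement of $|Z|/q_0$ under $Q$, and put $S(r)=r^{-1}\int_0^rZ^*$.

Fix $u'\in T$ and $j\ge0$ with $2^{-j}\ge4\epsilon$. If $u\in T$ and $\|u-u'\|\le2^{1-j}$, then $|u-u'|=2q_01_B$ for a set $B$ with $Q(B)\le4^{-j}$. Hence
$$|\langle Z,u-u'\rangle|\le2\cdot4^{-j}S(4^{-j}).$$
If $m$ such points $u$ are $2^{-j}$-separated, their projections on $V$ are $2^{-j-1}$-separated. Sudakov's minoration gives $2^{-j}\sqrt{\log m}\le CE\max_u\langle Z,u-u'\rangle$. Therefore
$$\log m\le C4^{-j}E\,S(4^{-j})^2.$$

Start from one ball of radius $2$, and refine by maximal separated sets, halving the radius until it is below $8\epsilon$. The logarithm of the final number of balls is at most
$$C\sum_{j\ge0}4^{-j}E\,S(4^{-j})^2\le CE\int_0^1S^2\le CE\|Z\|^2=CD.$$
We used that $S$ is nonincreasing, and then Hardy's inequality $\int_0^1S^2\le4\int_0^1(Z^*)^2$. $\Box$

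### 5.6 Proof of Theorem 3

*Step 1: large likelihood ratios.* For a $k$-dimensional space $\mathcal A\subset\mathbb L^2(P)$, we claim that
$$E\sup_{a\in\mathcal A,\ Pa^2\le r^2}\ \prod_{i\le n}\{1+a(Y_i)^2\}\le2^ke^{2nr^2}.\tag{$*$}$$
We use the symmetric-subspace argument of quantum information (see Harrow, 2013). Homogeneous polynomials of degree $m$ on $\mathbb C^k$ form a unitarily invariant space of dimension $\binom{m+k-1}{m}\le2^{m+k}$. Under the uniform law on the complex unit sphere, its reproducing kernel is constant on the diagonal and equal to this dimension. Each such polynomial $G$ therefore satisfies $\sup|G|^2\le2^{m+k}\int|G|^2$ on that sphere.

Take $G(c)=\prod_{i\in I}\sum_lc_le_l(Y_i)$, where $|I|=m$ and $(e_l)$ is an orthonormal basis of $\mathcal A$. Then $E|G(c)|^2=1$ on the sphere. Expanding the product in $(*)$ bounds its left side by $\sum_m\binom nm2^{m+k}r^{2m}\le2^ke^{2nr^2}$.

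*Step 2: the likelihood ratio surface.* Let $\rho^2=(D+\xi)/n$ and $\epsilon_j=2^j\rho$ for $j\ge0$. Let $\Sigma_j$ be given by Lemma 2 at $\epsilon_j$, and take $\psi$ from Section 5.3. For $\sigma\in\Sigma_j$, put $\mathcal A_\sigma=\operatorname{span}(\mathbf 1,\sigma V/q_0)$.

To each $\mathcal A_\sigma$ apply Lemma 1 with $\chi(z)=\psi(|1+z|-1)$ and $\eta=t^2$. Also apply $(*)$, with $r^2=Ct^2\epsilon_j^2$, and Markov's inequality. Use the level $\xi+\log|\Sigma_j|+j+3$ for both, and use (3.2) with $\eta=t^2$ at level $\xi+2$. The total failure probability is below $e^{-\xi}/2$.

For a unit $q\in V$, take the least $j$ with $\varepsilon_q\le\epsilon_j$. For some $\sigma\in\Sigma_j$, the function $a=\sigma q/q_0-1\in\mathcal A_\sigma$ has $Pa^2\le C\epsilon_j^2$. Note that $|1+a|=1+a_q$. If $|1+a|>1/t$, then $|1+a|\le2|a|$. So (5.3) gives
$$\log(f_q/p_0)\le2\psi(a_q)+\phi_q+\log(1+4t^2a^2).$$
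By (5.4), on the event above,
$$P_n\log(f_q/p_0)\le-h^2(f_q,p_0)+Ct^2\epsilon_j^2+C_t(j+1)\rho^2.$$
Here $C_t(j+1)\rho^2\le t^2\epsilon_j^2+C_t'\rho^2$ and $\epsilon_j^2\le4\varepsilon_q^2+\rho^2$. For small fixed $t$, Proposition 1 yields
$$P_n\log(f_q/p_0)\le-\tfrac12h^2(f_q,p_0)+C\rho^2\qquad\text{for all unit }q\in V.$$

We may assume $\delta_n(1)<\infty$. Choose $f\in\mathscr F_n$ with $\int p_0^2/f\le1+\delta_n(1)+1/n$. By Markov's inequality, $P_n\log(p_0/f)\le\delta_n(1)+(\xi+2)/n$ outside an event of probability $e^{-\xi-1}$. Together with $P_n\log(\hat f/f)\ge-\zeta$, this proves the upper bound.

*Step 3: failure of the oracle inequality.* Let $f_p\equiv1$, fix $L>0$, and let $m>0$ be small. Split $[0,1]$ into intervals $B_0,B_1,B_2$ of lengths $m^2$, $1/8$ and $7/8-m^2$. Let $p_0$ be constant on $B_0$ and on its complement, with $P(B_0)=m$.

Let $g$ be the unit vector that is a positive constant on $B_0$, with $\int_{B_0}g^2=(L+2)^2m$, and equals $-c$ on $B_1$ and $c>0$ on $B_2$. Put $V=\operatorname{span}(\mathbf 1,g)$. As $m\to0$,
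$$h^2(p_0,\mathbf 1)\sim m,\qquad\mathrm{KL}(p_0,g^2)=O(m),\qquad\langle g,\mathbf 1\rangle\to3/4>\cos(\pi/4).$$
Thus both $\mathbf 1$ and $g$ lie in the cap.

Suppose a unit vector $q=a+bg$ has $h^2(q^2,p_0)\le L^2m$. Then $|a\pm bc|=1+O(\sqrt m)$, so either $a=O(\sqrt m)$ or $b=O(\sqrt m)$. In the first case $\|q1_{B_0}\|=(L+2+o(1))\sqrt m$, which contradicts $h^2(q^2,p_0)\le L^2m$. In the second case $\int_{B_0}q^2=O(m^2)$. Comparing the masses of $B_0$ and its complement then gives, for small $m$,
$$\mathrm{KL}(p_0,q^2)\ge m\log(1/m)-O(m)\ge\mathrm{KL}(p_0,g^2)+m.$$

Fix such an $m$. The three cell frequencies converge to positive limits, so $\limsup_n\mathrm{KL}(p_0,\hat f)\le\mathrm{KL}(p_0,g^2)$ almost surely. Hence eventually $h^2(\hat f,p_0)>L^2m$, whereas $h^2(p_0,\mathscr F_n)\le2m$. Since $L$ is arbitrary, the proof is complete. $\Box$

### 5.7 Proof of Corollary 2 and Theorem 4

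**Corollary 2.** Put $B_J=h^2(p_0,\mathscr F_{n,J})+\kappa+\xi/n$, which is nonincreasing in $J$. Apply Theorem 1 at the levels $\xi+J$. With probability at least $1-e^{-\xi}$, we have $h^2(\hat f_J,p_0)\le C_*(B_J+J/n)$ for all $J$, where $C_*$ depends only on $\Lambda$. If $A\ge4C_*$, then
$$AJ/n\le\mathrm{crit}(J)\le4C_*B_J+2AJ/n.$$
Fix $J$. If $\hat J\ge J$, then $B_{\hat J}\le B_J$ and $A\hat J/n\le\mathrm{crit}(J)$. If $\hat J<J$, then $h^2(\hat f_{\hat J},\hat f_J)\le\mathrm{crit}(J)+AJ/n$. In either case $h^2(\hat f_{\hat J},p_0)\le C(B_J+J/n)$.

Under the smoothness assumptions, $F_0$ and $F_p^{-1}$ are Hölder of order $\beta+1$. So $q_0=M(F_0)s$ has Hölder norm of order $\beta$ at most $C_{\beta,R}$. Jackson's theorem gives a polynomial $g$ of degree at most $J$ with $\|g-q_0\|_\infty\le\delta:=C_{\beta,R}J^{-\beta}$. The polynomial $g+2\delta$ is strictly positive, and its normalization is within $6\delta$ of $q_0$. By Proposition 1,
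$$h(p_0,\mathscr F_{n,J})\le C_{\beta,R}J^{-\beta}.\tag{5.10}$$
Take $J=\lceil n^{1/(2\beta+1)}\rceil$ and integrate over $\xi$. $\Box$

**Theorem 4.** Condition on the predictors and discard observations of weight zero. The weighted form of Theorem 1 applies with $p_0=\sum W_ip_{X_i}$, $N=1/\max W_i\le n$, $\kappa=0$ and $\zeta=1/n$. By convexity,
$$h^2(p_0,p_{x_0})\le\sum_iW_ih^2(p_{X_i},p_{x_0}).$$
The triangle inequality completes the proof. $\Box$

## References

Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* 46.

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207.

Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* 113.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

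Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* 4.

Birgé, L. and Rozenholc, Y. (2006). How many bins should be put in a regular histogram. *ESAIM Probab. Stat.* 10.

Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

Dasgupta, S., Pati, D. and Srivastava, A. (2017). A two-step geometric framework for density modeling. arXiv:1701.05656.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39.

Harrow, A. (2013). The church of the symmetric subspace. arXiv:1308.6595.

Kaji, T. (2026). The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm. arXiv:2601.17860.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

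Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* 28.

Mourtada, J. and Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *J. Mach. Learn. Res.* 23.

Norets, A. and Petterson, M. S. (2026). Adaptive Bayesian estimation of conditional densities based on orthogonal polynomials. arXiv:2610.39177.

Odlyzko, A. M. (1988). On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A* 47.

van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* 21.

Wang, S. and Marzouk, Y. (2022). On minimax density estimation via measure transport. arXiv:2207.10231.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23.

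Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
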